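\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Mb}{M_{\mathrm{behav}}}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}}

\title{Identifying the Proximal Target of Token-wise\\ Importance Sampling with Two Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy reinforcement learning with verifiable rewards (RLVR) commonly corrects
stale responses with one importance ratio per token. Bai, Yao, and Zhang showed that,
with full future KL credit, the resulting update is stationary exactly at the proximal
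optimizer, even under a mixture of behavior policies. We prove their theorem by
computing one directional component of the update. At any other policy, two responses
to some prompt have different KL-adjusted rewards. Take such a pair that separates as
late as possible, and move probability between the two tokens where it separates. The
component of the update in this direction is the difference of the two adjusted rewards
times the probability of reaching the separation, so it is nonzero. The proof needs
no soft value functions, path-consistency identity, or posterior over behavior versions.
We also derive their finite-sample reward guarantee from two lemmas in place of nine,
for the same algorithm and with a smaller sampling budget.
\end{abstract}

\section{Introduction}

In reinforcement learning with verifiable rewards (RLVR), the policy that generates a
response is often older than the policy that learns from it. An exact correction for
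this lag multiplies likelihood ratios over the whole response. Practical methods keep
only the ratio of the current token, and their expected update is then generally not
the gradient of the intended objective.

The main theorem of \citet[Theorem~1]{bai2026} says that this bias does not move the
target of a KL-regularized update, provided each token is charged all remaining KL
costs. Under coverage and local expressiveness, the expected update is zero at the
proximal optimizer and at no other policy. Their proof constructs soft values at every
history, derives the token-level form of the optimizer, and telescopes it along
suffixes. It then averages continuation values over the posterior law of the behavior
version, computes the kernel of the softmax covariance, and identifies the policy by
backward induction.

Our main result is a proof that works with complete responses and avoids these
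constructions. After terms known before each token are discarded, the update is a linear
function of the response log ratio between learner and target. If that log ratio is not
zero, two responses exhibit a direction in which the update is not zero. The same
calculation covers single behavior policies, mixtures, and shared parameters.

\textbf{Contributions.} We give a two-step proof of the stationary-policy theorem under
its original assumptions (Theorem~\ref{thm:stationary}). The proof also allows the
behavior version to change within a response. We then shorten the proof of the
accompanying finite-sample guarantee (Theorem~\ref{thm:informal}), chiefly by replacing
its nonlinear analysis of reference refreshes with two linear inequalities. Both
theorems are due to \citet{bai2026}, and neither proof invokes a result from their
paper. We do not revisit their continuous-time analysis or their experiments.

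\section{Related Work}

\paragraph{Proximal updates.}
At a KL-regularized optimum, reward minus the scaled log ratio to the reference is
constant over the responses to a prompt. This fact is the whole-response case of path
consistency \citep{nachum2017}. It underlies DPO \citep{rafailov2023}, contrastive policy
gradient \citep{fletberliac2024}, which compares this residual across pairs of responses,
and AGRO \citep{tang2025}, which minimizes its variance. \citet{bai2026} use the same
residual in their finite-sample appendix. We apply it to the stationary-policy question,
where the update is not given as the gradient of a loss. Our choice of a latest
separation takes over the role of their backward induction.

\paragraph{Policy-gradient methods.}
The cancellation of action-independent terms against a score goes back to
\citet{williams1992}. \citet{degris2012} study current-action importance weights with a
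critic, with guarantees for tabular policies. \citet{cao2026} consider updates with one
weight per response and give necessary conditions for the optimum to be stationary.
For the token-wise theorem treated here, the only earlier proof we know is that of
\citet{bai2026}.

\paragraph{Reference refreshes.}
\citet{huang2026} and \citet{zhang2026} prove coverage-based guarantees for other
algorithms that refresh the reference. Our finite-sample proof retains four ideas of
\citet{bai2026}: the martingale estimate of the drift, the projected-gradient recursion,
the change of measure by likelihood-ratio moments, and the comparison of success
probabilities in Hellinger distance. We shorten the first three, using the leave-one-out
form of the group estimator \citep{kool2019} and one scalar inequality. The new
ingredient is Lemma~\ref{lem:outer}, which treats the refreshes as a perturbed power
iteration in two dimensions; see \citet{hardt2014} for such iterations in general.

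\section{Setup and Proximal Update}
\label{sec:setup}

A prompt $x\sim\mathcal D$ receives a response $\tau=(a_1,\ldots,a_T)$ and a reward
$R(x,\tau)$. Shorter responses are padded with deterministic tokens, and
$h_i=(x,a_{<i})$ denotes the history before token $i$. For a reference $\pi_k$ and
$\beta>0$, the proximal objective and its Gibbs target are
\[
 J_k(\theta)=\E_x\bigl[\E_{\pi_\theta}R-\beta\KL(\pi_\theta\Vert\pi_k)\bigr],
 \qquad
 \pi_k^*(\tau\mid x)=\frac{\pi_k(\tau\mid x)e^{R(x,\tau)/\beta}}{Z_k(x)},
\]
where $Z_k(x)$ is the normalizer. Put
$\rho_i=\pi_\theta(a_i\mid h_i)/\pi_k(a_i\mid h_i)$. Taking logarithms in the definition
of $\pi_k^*$ expresses the KL-adjusted reward $U$ through the log ratio $Y$ of learner
to target:
\begin{equation}
 U:=R-\beta\sum_{j=1}^T\log\rho_j=\beta\log Z_k(x)-\beta Y,
 \qquad
 Y:=\log\frac{\pi_\theta(\tau\mid x)}{\pi_k^*(\tau\mid x)}.
 \label{eq:residual}
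\end{equation}
Since $J_k=\E_x\E_{\pi_\theta}U$ and $\E_{\pi_\theta}Y=\KL(\pi_\theta\Vert\pi_k^*)$,
the target is the unique maximizing policy.

Write $p_i=\pi_\theta(\cdot\mid h_i)$, and let $q_i$ be the token distribution at $h_i$
of the behavior version that generated the response. Define
\[
 w_i=\frac{p_i(a_i)}{q_i(a_i)},\qquad
 \psi_i=\nabla_\theta\log p_i(a_i),\qquad
 \Psi=\sum_iw_i\psi_i=\sum_i\frac{\nabla_\theta\pi_\theta(a_i\mid h_i)}{q_i(a_i)}.
\]
With a baseline $b(h_i)$, the expected token-wise update is
\begin{equation}
 \Mb(\theta)=\E\sum_iw_i\psi_i\widehat A_i,
 \qquad
 \widehat A_i=R-b(h_i)-\beta\sum_{j\ge i}\log\rho_j.
 \label{eq:field}
\end{equation}
This expectation is over the prompt, the behavior version, and the response.

\section{Algorithm}
\label{sec:algorithm}

The finite-sample guarantee concerns the projected group update of
\citet[Appendix~F]{bai2026}. Round $k=0,\ldots,K-1$ freezes $\pi_k=\pi_{\theta_k}$,
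sets $\vartheta_0=\theta_k$, and takes $L$ steps. Step $j$ chooses a behavior policy
from past information, draws a fresh prompt from $\mathcal D$, and samples $G\ge2$
conditionally independent responses from that policy. With $U_m$ and $\Psi_m$ evaluated
on response $m$ at $\theta=\vartheta_j$, and $\bar U$ the group mean, the step is
\begin{equation}
 \widehat g_j=\frac1{G-1}\sum_{m=1}^G\Psi_m(U_m-\bar U),
 \qquad
 \vartheta_{j+1}=\Pi_k(\vartheta_j+\eta\widehat g_j).
 \label{eq:update}
\end{equation}
Here $\Pi_k$ projects onto the Euclidean ball of radius $r$ around $\theta_k$. The next
reference parameter $\theta_{k+1}$ is an independent uniform choice from
$\vartheta_0,\ldots,\vartheta_{L-1}$.

\section{Theoretical Guarantees}

We begin with the population update. The proof rests on one observation:
\textbf{beyond the latest point at which two responses with different values of $Y$
separate, the continuation cannot change $Y$.} At that point it does not matter which
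policy generates the continuation, so the current-token ratio is the only correction
needed.

\begin{theorem}[Unique stationary policy; {\citealp[Theorem~1]{bai2026}}]
\label{thm:stationary}
Under conditions (A1) through (A4) of Appendix~\ref{app:stationary}, for every behavior
policy or mixture of behavior versions,
\[
 \Mb(\theta)=0\quad\Longleftrightarrow\quad\pi_\theta=\pi_k^*.
\]
The gradient $\nabla J_k$ has the same zeros, but the two fields need not agree elsewhere.
\end{theorem}

Appendix~\ref{app:stationary} contains the proof. When $\pi_\theta\ne\pi_k^*$, it finds
responses $\tau,\tau'$ that separate at a history $h$, and a parameter direction $v$,
such that
\[
 v^\top\Mb(\theta)=\Pr(\text{behavior reaches }h)\,\bigl(U(\tau)-U(\tau')\bigr)\ne0.
\]

The second guarantee concerns sampled updates and repeated refreshes. For binary
rewards, write $J(\pi)=\E_x\Pr_\pi(R=1\mid x)$.

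\begin{theorem}[Reward from sampled updates, informal; {\citealp[Theorem~2]{bai2026}}]
\label{thm:informal}
Run the update of Section~\ref{sec:algorithm} in a linear logistic model with bounded
features. Suppose each Gibbs target is represented within distance $B/\beta$ of its
reference and the token-wise behavior mismatch is small. If a comparator $\pi_\star$
succeeds on each prompt at most $C_\star$ times as often as $\pi_0$, then
$\E J(\pi_K)\ge J(\pi_\star)-\varepsilon$ is attained with a number of responses
polynomial in $G$, $T$, $B$, $C_\star$, and $1/\varepsilon$.
\end{theorem}

Theorem~\ref{thm:reward} in Appendix~\ref{app:finite} is the precise version. It keeps
the hypotheses, step size, and number of rounds of \citet[Theorem~F.10]{bai2026}, and it
holds for a range of inner budgets that includes theirs. Lemma~\ref{lem:inner} takes the
place of their Lemmas~F.1 through~F.6, and Lemma~\ref{lem:outer} takes the place of their
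Lemmas~F.7 through~F.9.

\section{Conclusion}

The token-wise update is linear in the response log ratio between learner and target,
and two responses suffice to detect when that log ratio is nonzero. This identifies the
stationary policy without computing any value function. In the finite-sample analysis,
the same log ratio controls both drift and noise, and the errors of successive rounds
add when success and failure probabilities are measured by their square roots. As in
the original work, the guarantees concern full, unclipped KL credit.

\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\section{The stationary policy under token-wise importance weighting}
\label{app:stationary}

\noindent\textbf{Assumptions for Theorem~\ref{thm:stationary}.}
These are the conditions of \citet[Appendix~E.2]{bai2026}.
\begin{description}
\item[\textnormal{(A1) Finite support.}]
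There are finitely many prompts, each with positive probability, a finite response tree,
and deterministic rewards. The learner and the fixed reference are positive on all
allowed tokens.
\item[\textnormal{(A2) Coverage.}]
Each response is generated by one behavior version, possibly chosen at random, whose
probabilities are used in $w_i$. Every version is positive on all allowed tokens, and
every nonterminal history $h$ is reached with probability $d(h)>0$.
\item[\textnormal{(A3) Expressiveness.}]
The target $\pi_k^*$ belongs to the model. At each $\theta$ considered, the map from
$\theta$ to the independent next-token log odds at all histories has a surjective
derivative.
\item[\textnormal{(A4) Population update.}]
The update is the exact expectation in Equation~\eqref{eq:field}, with a baseline that
depends only on the history.
\end{description}

\begin{proof}[Proof of Theorem~\ref{thm:stationary}]
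\leavevmode
\step{Step 1: discard the terms known before each token.}
For any function $f$,
\begin{equation}
 \E\left[\frac{f(h_i,a_i)}{q_i(a_i)}\,\middle|\,h_i\right]=\sum_af(h_i,a),
 \label{eq:is}
\end{equation}
because this holds conditionally on each behavior version. Taking
$f(h,a)=\nabla_\theta\pi_\theta(a\mid h)$ gives $\E[w_i\psi_i\mid h_i]=0$.
By Equation~\eqref{eq:residual},
$\widehat A_i+\beta Y=\beta\log Z_k(x)+\beta\sum_{j<i}\log\rho_j-b(h_i)$
is a function of $h_i$. Therefore
\begin{equation}
 \Mb(\theta)=-\beta\,\E[Y\Psi].
 \label{eq:linear}
\end{equation}
If $\pi_\theta=\pi_k^*$, then $Y=0$ and the update vanishes.

\step{Step 2: compare two responses.}
If $\pi_\theta\ne\pi_k^*$, then $Y$ takes both signs on the responses to some prompt.
Among pairs of these responses with $Y(\tau)\ne Y(\tau')$, choose one whose common
history $h$ is longest, and let $a\ne a'$ be their next tokens. By maximality,
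$Y=Y(\tau)$ on every response through $ha$, and $Y=Y(\tau')$ on every response
through $ha'$.

By (A3), some direction $v$ raises the logit of $a$ at $h$ at rate
$1/\pi_\theta(a\mid h)$, lowers that of $a'$ at rate $1/\pi_\theta(a'\mid h)$, and fixes
all other logits at all histories. (Logits are taken up to a common shift at each
history.) These rates have mean zero under $\pi_\theta(\cdot\mid h)$, so the softmax
normalizer has derivative zero. Along $v$, the derivative of $\pi_\theta(a\mid h)$ is
thus $1$, that of $\pi_\theta(a'\mid h)$ is $-1$, and that of every other token
probability is $0$. If $i$ is the position following $h$, then
\[
 Y\,v^\top\Psi=\mathbf 1\{h_i=h\}\,
 \frac{Y(\tau)\mathbf 1\{a_i=a\}-Y(\tau')\mathbf 1\{a_i=a'\}}{q_i(a_i)}.
\]
Equations~\eqref{eq:is} and~\eqref{eq:linear} now give
\begin{equation}
 v^\top\Mb(\theta)=-\beta\,d(h)\bigl(Y(\tau)-Y(\tau')\bigr)\ne0,
 \label{eq:witness}
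\end{equation}
which proves the equivalence.

\medskip
For the last sentence of the theorem, differentiate
$J_k=\beta\E_x[\log Z_k(x)-\E_{\pi_\theta}Y]$. Scores have mean zero, so
$\nabla J_k=-\beta\E_x\E_{\pi_\theta}[Y\sum_i\psi_i]$. This is
Equation~\eqref{eq:linear} with behavior policy $\pi_\theta$, so it has the same zeros.
In Equation~\eqref{eq:witness}, only $d(h)$ depends on the behavior policy. The two
fields therefore differ whenever behavior and learner reach $h$ with different
probabilities.
\end{proof}

\begin{remark}[Weaker assumptions]
The proof does not use that the model contains $\pi_k^*$. It uses the sampling law only
through Equation~\eqref{eq:is} and $d(h)>0$. The theorem therefore remains true when the
behavior version changes during a response, as long as each $q_i$ is positive and is the
conditional law of $a_i$ given everything that precedes its draw.
\end{remark}

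\section{Finite-sample analysis in a linear logistic model}
\label{app:finite}

\paragraph{Model and parameters.}
Prompts and response trees are finite, and rewards are deterministic and binary. The
policy is $\pi_\theta(a\mid h)\propto\exp(\theta^\top\phi(h,a))$, with fixed features
satisfying $\|\phi(h,a)\|\le1$ in Euclidean norm. For $B\ge1$ and $G\ge2$, run
Equation~\eqref{eq:update} with
\[
 \beta=16B\sqrt T,\qquad r=\frac B\beta=\frac1{16\sqrt T},\qquad
 \kappa=1+\frac TG,\qquad \eta=\frac1{2048\beta T\kappa}.
\]
Fix $\delta\in(0,1]$ and $V_{\log}\in[0,1/8]$, and set
$c_\delta=\exp((1+\delta^{-1})V_{\log})$. Assume that the following hold almost surely
at every round and step.
\begin{description}
\item[\textnormal{(B1) Representation.}]
Some $\theta_k^*$ with $\|\theta_k^*-\theta_k\|\le r$ satisfies
$\pi_{\theta_k^*}=\pi_k^*$.
\item[\textnormal{(B2) Mismatch.}]
At every history and allowed token, $|\log w_i|\le\min\{\log2,3\delta/2\}$. Along every
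response, $\sum_i\nu_i\le V_{\log}$, where $\nu_i=\E_{p_i}(\log w_i)^2$.
\end{description}
Here $\E_{p_i}$ and $\E_{q_i}$ average over one token at a fixed history. We write $\E_p$
and $\E_q$ for averages over a learner or behavior response to a fixed prompt.

\subsection{Error of one round}

We will use the scalar inequality
\begin{equation}
 e^y\le1+y+y^2\qquad(y\le3/2).
 \label{eq:scalar}
\end{equation}
It holds because $(e^y-1-y)/y^2=\int_0^1(1-s)e^{sy}\,ds$ increases with $y$ and is less
than $1$ at $y=3/2$.

\begin{lemma}[Inner accuracy]
\label{lem:inner}
Under (B1) and (B2), every round with $L\ge1$ steps satisfies
\[
 \E\,\E_x\KL\bigl(\pi_{k+1}(\cdot\mid x)\Vert\pi_k^*(\cdot\mid x)\bigr)
 \le\frac1{64}\left(\frac{5120\,c_\delta\kappa}L\right)^{1/(1+\delta)}.
\]
\end{lemma}

\begin{proof}
Condition on the past at the start of the round, and fix $\theta_k^*$. Except where we
average explicitly, also fix an iterate $\theta=\vartheta_j$, its behavior policy, and
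a prompt.

\step{Step 1: token errors.}
Let $\Delta=\theta-\theta_k^*$, so that $\|\Delta\|\le2r=1/(8\sqrt T)$, and put
\[
 u_i=\Delta^\top\psi_i,\qquad \sigma_i^2=\E_{p_i}u_i^2,\qquad
 S=\sum_i\sigma_i^2,\qquad D_i=\KL\bigl(p_i\Vert\pi_k^*(\cdot\mid h_i)\bigr).
\]
Since $\psi_i=\phi(h_i,a_i)-\E_{p_i}\phi$, we have $\|\psi_i\|\le2$ and
$\E_{p_i}\|\psi_i\|^2\le1$. Hence $|u_i|\le1/4$ and $S\le1/64$. The token log ratio
$\log(p_i(a_i)/\pi_k^*(a_i\mid h_i))$ differs from $u_i$ by a function of $h_i$, and
taking $p_i$-means shows that this function is $D_i$. Normalization of the target gives
$e^{D_i}=\E_{p_i}e^{-u_i}\le1+\sigma_i^2$ by Equation~\eqref{eq:scalar}. Thus
\begin{equation}
 Y=\sum_i(u_i+D_i),\qquad 0\le D_i\le\sigma_i^2,\qquad
 \KL(\pi_\theta\Vert\pi_k^*)=\E_pY\le\E_pS.
 \label{eq:token}
\end{equation}

\step{Step 2: drift.}
Let $N=\Delta^\top\Psi=\sum_iw_iu_i$ and $\mu=\sum_i(\E_{q_i}u_i+D_i)$. Under $q$, both
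$N$ and $Y-\mu=\sum_i(u_i-\E_{q_i}u_i)$ are sums of martingale differences.
Orthogonality and $1/2\le w_i\le2$ give
\[
 \E_q[N(Y-\mu)]=\E_qS,\qquad \E_qN^2\le2\E_qS,\qquad \E_q(Y-\mu)^2\le2\E_qS.
\]
On $[1/2,2]$ we have $|w^{-1}-1|\le|\log w|/\log2$, so
$|\E_{q_i}u_i|=|\E_{p_i}[(w_i^{-1}-1)u_i]|\le\sqrt{\nu_i}\,\sigma_i/\log2$.
Cauchy--Schwarz along the response gives
\[
 |\mu|\le\frac{\sqrt{V_{\log}S}}{\log2}+S
 \le\left(\frac1{\sqrt8\log2}+\frac18\right)\sqrt S\le0.636\sqrt S.
\]
Since $0.636\sqrt2<0.9$ and $(\sqrt2+0.636)^2<5$, it follows that
\begin{equation}
 \E_q[NY]\ge\tfrac1{10}\E_qS,\qquad \E_qY^2\le5\,\E_qS.
 \label{eq:drift}
\end{equation}

\step{Step 3: noise and the projected step.}
Let $\bar Y_{-m}$ be the mean of $Y$ over the responses other than $m$. By
Equation~\eqref{eq:residual},
\[
 -\frac{\widehat g_j}\beta=\frac1G\sum_m\Psi_mY_m-\frac1G\sum_m\Psi_m\bar Y_{-m}.
\]
We have $\E_q\Psi=0$, $\|\Psi\|\le4T$, and, by orthogonality, $\E_q\|\Psi\|^2\le2T$.
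The first average has independent terms, so its second moment is at most
$\|\E_q[\Psi Y]\|^2+G^{-1}\E_q\|\Psi Y\|^2\le(2T+16T^2/G)\E_qY^2$.
In the second, $\Psi_m$ is independent of $\bar Y_{-m}$. That average has mean zero and,
by Jensen's inequality, second moment at most $2T\E_qY^2$. With
Equation~\eqref{eq:drift}, these bounds give
\[
 \E[\Delta^\top\widehat g_j]\le-\frac\beta{10}\E_qS,\qquad
 \E\|\widehat g_j\|^2\le\beta^2\Bigl(8T+\frac{32T^2}G\Bigr)\E_qY^2
 \le160\beta^2T\kappa\,\E_qS.
\]
Let $\mathcal E_j$ be the mean of $\E_qS$ at step $j$ over the prompt and the training
randomness. Projection cannot increase the distance to $\theta_k^*$, so
\[
 \E\|\vartheta_{j+1}-\theta_k^*\|^2
 \le\E\|\vartheta_j-\theta_k^*\|^2
 -\eta\beta\Bigl(\frac15-\frac{160}{2048}\Bigr)\mathcal E_j.
\]
The bracket exceeds $1/10$. Summing over $j$ yields
\begin{equation}
 \frac1L\sum_{j<L}\mathcal E_j\le\frac{10r^2}{\eta\beta L}=\frac{80\kappa}L.
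 \label{eq:energy}
\end{equation}

\step{Step 4: one change of measure.}
Put $t=1/\delta$. By (B2), Equation~\eqref{eq:scalar} applies to $t\log w_i$ and to
$-\log w_i$. The linear terms cancel in the sum
\[
 w_i^t+tw_i^{-1}\le1+t+t(1+t)(\log w_i)^2.
\]
As $\E_{p_i}w_i^{-1}=1$, we obtain $\E_{p_i}w_i^t\le e^{t(1+t)\nu_i}$. For
$W=\prod_iw_i$, successive conditioning gives $\E_p[W^te^{-t(1+t)\sum_i\nu_i}]\le1$,
and hence $\E_pW^{1/\delta}\le c_\delta^{1/\delta}$. Because $F=64S$ lies in $[0,1]$,
H\"older's inequality gives
\[
 \E_pF\le\E_p\bigl[(F/W)^{\frac1{1+\delta}}\,W^{\frac1{1+\delta}}\bigr]
 \le(\E_qF)^{\frac1{1+\delta}}\bigl(\E_pW^{1/\delta}\bigr)^{\frac\delta{1+\delta}}
 \le(c_\delta\E_qF)^{\frac1{1+\delta}}.
\]
Average over the prompt, the training randomness, and the uniform output index, using
concavity of the last power. Equations~\eqref{eq:token} and~\eqref{eq:energy} then give
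the lemma.
\end{proof}

\subsection{Errors across reference refreshes}

Fix a prompt $x$, and write $P_k=\Pr_{\pi_k}(R=1\mid x)$ and
$\xi_k=\KL(\pi_{k+1}(\cdot\mid x)\Vert\pi_k^*(\cdot\mid x))^{1/2}$.

\begin{lemma}[Initial success and final failure]
\label{lem:outer}
For binary rewards and any positive policies $\pi_0,\ldots,\pi_K$,
\[
 \sqrt{P_0(1-P_K)}\le e^{-K/(2\beta)}+2\sum_{k<K}\xi_k.
\]
\end{lemma}

\begin{proof}
Let $(s_k,f_k)=(\sqrt{P_k},\sqrt{1-P_k})$ and $\gamma=e^{-1/(2\beta)}$. The corresponding
pair for $\pi_k^*$ is $(s_k,\gamma f_k)/n_k$, where
$n_k=(s_k^2+\gamma^2f_k^2)^{1/2}\in[\gamma,1]$. Mapping responses to rewards cannot
increase KL, and any two distributions satisfy
$\sum(\sqrt p-\sqrt q)^2\le\KL(p\Vert q)$. Thus $(s_{k+1},f_{k+1})$ is within distance
$\xi_k$ of that pair, and
\[
 s_k\le n_ks_{k+1}+\xi_k,\qquad f_{k+1}\le\frac\gamma{n_k}f_k+\xi_k.
\]
Both multipliers are at most one. Put $n=\prod_{k<K}n_k$ and $\Xi=\sum_{k<K}\xi_k$.
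Iterating the first inequality backward and the second forward gives $s_0\le n+\Xi$ and
$f_K\le\gamma^K/n+\Xi$. Hence $s_0f_K\le nf_K+\Xi\le\gamma^K+2\Xi$.
\end{proof}

\subsection{The full reward guarantee}

\begin{theorem}[Reward of the final policy]
\label{thm:reward}
In the model above, assume (B1) and (B2). Let $C_\star\ge1$, and let $\pi_\star$ have
success probability $P_\star\le C_\star P_0$ at every prompt of positive probability.
For $\varepsilon\in(0,1)$, set
\[
 K=\lceil\beta\log(6C_\star/\varepsilon)\rceil,\qquad X=C_\star K^2/\varepsilon.
\]
Then $\E J(\pi_K)\ge J(\pi_\star)-\varepsilon$ for every integer
$L\ge1000\,c_\delta\kappa X^{1+\delta}$. For the least such $L$, the number of scored
responses is
\[
 GKL\le GK+\frac{1000\,c_\delta(G+T)C_\star^{1+\delta}K^{3+2\delta}}
 {\varepsilon^{1+\delta}}.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:inner} gives $\E\,\E_x\xi_k^2\le5.12/(64X)<1/(12X)$. At each prompt,
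Lemma~\ref{lem:outer} and Cauchy--Schwarz give
\[
 P_\star-P_K\le P_\star(1-P_K)\le C_\star P_0(1-P_K)
 \le3C_\star e^{-K/\beta}+6C_\star K\sum_{k<K}\xi_k^2.
\]
The first term is at most $\varepsilon/2$ by the choice of $K$. The second has
expectation at most $6C_\star K^2/(12X)=\varepsilon/2$. The response count follows from
$G\kappa=G+T$.
\end{proof}

The choice $L=\lceil2000\kappa X+4000c_\delta\kappa X^{1+\delta}\rceil$ is admissible in
Theorem~\ref{thm:reward} and recovers Theorem~F.10 of \citet{bai2026}, including its
response count.

\end{document}
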